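# Uniform Performance Guarantees for Acyclic Production-Distribution Networks with Stochastic Demand and Zero Upstream Leadtimes

Claude

*Autonomous unpublished manuscript*

An arbitrary acyclic production-distribution network is studied, with setup and holding costs at every node. The end items face independent compound Poisson demands with finitely many order sizes, and shortages are backlogged. When leadtimes are zero except at the end items, we construct a policy whose long-run average cost is at most 21 times the optimum. This factor is independent of the size and depth of the network, the costs, and the demand rates. If, in addition, every end item has a sufficiently large lot size and backorder cost, a policy of the same form is 98%-effective. The required threshold is the same for all networks. The first result extends, with a larger factor, to balanced upstream leadtimes that are bounded by a multiple of the final leadtimes.

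(*Multi-Echelon Inventory*; *General Networks*; *Setup Costs*; *Performance Guarantee*)

## 1. Introduction

With constant demand, the shape of a supply network is no obstacle to good lot sizing. Following Maxwell and Muckstadt (1985) and Roundy (1985), Roundy (1986) obtained 98%-effective policies for every acyclic network. Here a policy is 98%-effective if the optimal cost is at least 98% of its cost.

Chen (1999) set out to find such guarantees for random demand. He obtained a 94%-effective policy for two stages in series, assuming continuous quantities and a zero leadtime at the upper stage. For a warehouse with several retailers he proposed a heuristic without a guarantee. His paper leaves a basic question: under these assumptions, does any guarantee hold throughout Roundy's class of networks?

This paper shows that one does. The network may mix assembly, distribution, and shared components to any depth. The end items face independent compound Poisson demands and have their own backorder costs and leadtimes. If all other leadtimes are zero, we obtain two results.

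First, there is a policy that costs at most 21 times the optimum over all nonanticipating policies. No condition on volumes or cost ratios is needed. With integer data and whole-unit production, the factor is 23.

Second, there is an absolute constant $q$ with the following property. Suppose each end item's deterministic lot size is at least $q$ times its largest customer order, and its backorder cost is at least $q$ times its holding cost. Then a policy of the same form is 98%-effective. The constant does not grow with the network.

The first result also allows some upstream leadtimes. Suppose they are balanced in the sense of §6, as they always are in a tree. If each end item's cumulative leadtime is at most an integer $\kappa$ times its own leadtime, the factor is $20+\kappa$.

These results have limits. The factor 21 is far from Chen's 1.06, the value of $q$ given by our proof is very large, and unrestricted upstream leadtimes remain open.

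The difficulty in a large network is that rare shortages add up. A node that supports many products may be interrupted constantly although each product seldom runs out. Giving every level its own full safety stock leads to a bound that grows with the depth. Making shortages unlikely at all end items at once leads to one that grows with their number. Our policy handles ordinary requirements on a power-of-two calendar and makes unusually large ones to order. What is left passes through a sequence of small buffers, which are reviewed more and more often but needed less and less often. Both their stock and their setups form convergent series. We compare this policy with a new lower bound, a convex program that extends Roundy's relaxation to lumpy demand.

Earlier guarantees for stochastic systems with setup costs concern special topologies. Hu and Yang (2014) and Zhu et al. (2021) give data-dependent bounds for serial and one-warehouse systems. Hu (2026a) proves a tight factor of $\sqrt2$ for echelon $(R,nQ)$ policies with two stages. Hu (2026b) obtains 5/2 for one-warehouse systems with a common backorder cost and restrictions on the cost parameters, and a factor below 4.9 for arbitrary setup costs and associated demands. Those two papers allow arbitrary leadtimes and have better constants than ours, but treat only two echelons. Chu and Shen (2010) work within a safety-stock approximation, and Levi et al. (2017) have no setup costs. For Poisson requests on trees of any depth, Mari et al. (2024) obtain a constant factor in a model with waiting costs but no inventory; see also Lu et al. (2026). We know of no earlier constant guarantee for general stochastic inventory networks with setup costs.

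Several ingredients are borrowed. Accounting by routes and rounding to powers of two come from Roundy (1986). Following a unit to its customer is in the spirit of Axsäter (1990). Serving frequent requests periodically and infrequent ones on arrival appears in Mari et al. (2024). Comparing a stochastic cost with a lot-sizing cost plus a newsvendor cost is familiar from Zheng (1992).

The model is in §2 and the lower bound in §3. In §4 we construct a class of policies and bound their costs, and in §5 we select a good member of the class. Leadtimes are added in §6, and the 98% result is proved in §7.

## 2. Preliminaries

### 2.1. Model and Notation

The network is a finite acyclic directed graph. A node represents an item at a location. One unit of $w$ uses $a_{vw}\ge0$ units of $v$, and $v\to w$ is an arc when $a_{vw}>0$. Nodes without successors are *end items*. Nodes without predecessors have unlimited outside supply.

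There are finitely many order types, at least one for each end item. An order of type $j$ asks for $d_j>0$ units of end item $e(j)$. The types arrive as independent Poisson processes with rates $\lambda_j>0$. For end item $e$, let $\mu_e=\sum_{j:e(j)=e}\lambda_jd_j$, let $\bar d_e$ be the largest order size, and let $D_e(t)$ be the demand in $(0,t]$. Let $J_v$ be the set of types whose end item is $v$ or lies downstream of $v$.

A *run* at node $v$ produces any positive quantity and costs $K_v>0$. It withdraws its inputs when it starts and delivers its output $L_v\ge0$ later. Everything started at one node at one instant is a single run. The echelon holding rate is $h_v\ge0$, and stock on hand at $w$ is charged at the rate

$$H_w=h_w+\sum_va_{vw}H_v,$$

which we assume is positive. Only end items may have negative net inventory. Backorders cost $p_e>0$ per unit per unit of time. We omit the constant cost of stock in process.

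A policy may be randomized but may not anticipate demand. It may choose its initial stock, since a one-time build-up does not affect a long-run average. Its cost is the limit superior of its expected cost per unit of time, and $C^*$ is the infimum over all policies. Chen's leadtime assumption takes the form

**(Z)** $L_v=0$ unless $v$ is an end item.

### 2.2. Routes

A *route* is a directed path $r=(v_0,\dots,v_m)$ with $m\ge0$. Let $a_r$ be the product of its arc coefficients, with $a_r=1$ if $m=0$, and let $h_r=h_{v_0}a_r$. The *tails* of $r$ are the routes $(v_i,\dots,v_m)$, $0\le i\le m$. If $\mathcal R(w)$ is the set of routes ending at $w$, then

$$H_w=\sum_{r\in\mathcal R(w)}h_r. \tag{1}$$

**Lemma 1.** *Let $F_v,c_v,y_v,z_v$ be nonnegative numbers with $F_w\ge\sum_va_{vw}F_v$ for all $w$ and $y_v+z_v\le c_v+\sum_wa_{vw}y_w$ for all $v$. Then $\sum_vF_vz_v\le\sum_vF_vc_v$.*

**Proof.** Multiply the second inequality by $F_v$, sum over $v$, and apply the first. □

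### 2.3. Existing Results

**(E1)** Roundy's (1986) relaxation is to minimize

$$C_d(T)=\sum_v\frac{K_v}{T_v}+\frac12\sum_e\mu_e\sum_{r\in\mathcal R(e)}h_r\max_{v\in r}T_v$$

over $T>0$. Let $T^*$ be a minimizer and $B_d=C_d(T^*)$. There are $\tau_v\in[T_v^*/\sqrt2,\sqrt2\,T_v^*]$, all power-of-two multiples of a common base, with

$$C_d(\tau)\le\gamma B_d,\qquad \gamma=\frac1{\sqrt2\ln2}<\frac1{0.98}.$$

Indeed, take the base $2^U$ with $U$ uniform on $[0,1)$. Rounding commutes with maxima, and both $\tau_v/T_v^*$ and its reciprocal have mean $\gamma$.

**(E2)** Define

$$G_e(y,L)=E\big[H_e(y-D_e(L))^++p_e(D_e(L)-y)^+\big],\qquad g_e(L)=\min_yG_e(y,L).$$

Let $IP_e(t)$ be the net inventory of $e$ plus its runs in process. The expected holding and backorder cost rate at $e$ at time $t+L_e$ is $EG_e(IP_e(t),L_e)$, as in Clark and Scarf (1960). Hence $C^*\ge\sum_eg_e(L_e)$. The function $g_e$ is nondecreasing, by conditioning on an initial part of the demand. It is subadditive because $H_ey^++p_e(-y)^+$ is subadditive in $y$.

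In §§3–5, *all leadtimes are zero*.

## 3. Lower Bound

A policy can time some runs to coincide with customer orders, so $B_d$ is not a lower bound under random demand. The following program limits how much such timing can achieve.

Take $\beta>0$ and $A>0$ such that $\alpha=\beta(1-\beta/2-\sqrt{\beta/A})$ is positive. Let $B(\beta,A)$ be the minimum of

$$\sum_v\frac{K_v}{T_v}+\sum_j\lambda_jd_j\Big[p_{e(j)}W_j+\sum_{r\in\mathcal R(e(j))}h_r\big(\max_{v\in r}t_{vj}-AW_j\big)^+\Big] \tag{2}$$

over $T_v>0$, $W_j\ge0$, and $t_{vj}\ge0$ for $j\in J_v$, subject to

$$\sum_{j\in J_v}\lambda_j(\alpha T_v-t_{vj})^+\le\beta\quad\text{for every }v. \tag{3}$$

Here $T_v$ represents the mean time between runs at $v$, and $W_j$ the mean wait of type $j$. The variable $t_{vj}$ measures how far a type-$j$ order is from a run at $v$. The program is convex. Its sublevel sets are compact, so the minimum is attained.

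**Theorem 1.** *If all leadtimes are zero, then $C^*\ge B(\beta,A)$.*

**Proof.** Fix a policy of finite cost and a horizon $n$. Treat the initial stock as having been made from raw materials at time 0, and clear all backorders by production at time $n$. Count 0 and $n$ as run epochs at every node. This adds at most $2\sum_vK_v$ to the cost over $[0,n]$.

Let $N_v$ be the number of run epochs at $v$, and put $T_v=n/EN_v$. Suppose order $i$ arrives at time $s_i\in(0,n)$. Let $\delta^-_{vi}$ be the time since the last epoch at $v$ strictly before $s_i$. Let $\delta^+_{vi}$ be the time until the first epoch at or after $s_i$. Put

$$\delta_{vi}=\min\{\delta^-_{vi},A\delta^+_{vi}\},\qquad t_{vj}=\frac1{\lambda_jn}E\sum_{i\text{ of type }j}\delta_{vi}.$$

*The objective.* Trace material first-in, first-out. A delivered unit of $e$ contains $a_r$ units of the first node of $r$ that traveled along $r$, for each $r\in\mathcal R(e)$. By (1), we may charge this material $h_r$ per unit of time from its production until delivery.

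Suppose the unit is delivered to order $i$ after a wait $W$. For $v\in r$, the material passed through a run at $v$ no later than $s_i+W$. If that run was at or after $s_i$, then $\delta_{vi}\le AW$. Otherwise the material was held for at least $\delta^-_{vi}\ge\delta_{vi}$. The unit therefore costs at least

$$p_eW+\sum_{r\in\mathcal R(e)}h_r\big(\max_{v\in r}\delta_{vi}-AW\big)^+.$$

This is convex in $(W,\delta)$. Average it over sample paths and over the units ordered by type $j$, and let $W_j$ be their average wait. By Jensen's inequality, the expected cost over $[0,n]$ is at least $n$ times (2).

*The constraints.* Fix $v$ and suppress it from the notation. Consider only the orders from a subset $S\subseteq J_v$ of total rate $\lambda$. Put $u=\beta T$ and $y_i=(1-A\delta_i^+/u)^+$. Then $uEN=\beta n$ and

$$\delta_i\ge u-(u-\delta_i^-)^+-uy_i. \tag{4}$$

The time since the last earlier epoch is a predictable process. The Poisson compensation formula therefore gives

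$$E\sum_i(u-\delta_i^-)^+\le\lambda\,EN\,u^2/2=\lambda nu\beta/2. \tag{5}$$

Assign each order to the first epoch at or after its arrival. Let $Y_m$ be the sum of $y_i$ over the orders assigned to epoch $m$. If two orders with $s_i<s_{i'}$ share an epoch, then $\delta_i^+\ge s_{i'}-s_i$. Since $0\le y_i\le1$, the quantity $Y_m^2-Y_m$ is at most twice the sum of $y_i$ over these pairs. Thus

$$E\sum_m\big((Y_m-1)^+\big)^2\le2E\sum_{s_i<s_{i'}}\Big(1-\frac{A(s_{i'}-s_i)}u\Big)^+\le\frac{\lambda^2nu}A.$$

By the Cauchy–Schwarz inequality,

$$E\sum_iy_i\le EN+\sqrt{EN\,\lambda^2nu/A}=EN+\lambda n\sqrt{\beta/A}. \tag{6}$$

Together, (4)–(6) give $\sum_{j\in S}\lambda_jt_{vj}\ge\lambda\alpha T_v-\beta$. Taking $S=\{j\in J_v:t_{vj}<\alpha T_v\}$ yields (3). Finally, let $n\to\infty$. □

**Remark.** The proof allows arbitrary initial net inventories. It uses nonanticipation only in (5). There it suffices that each type in $J_v$ be Poisson with respect to some filtration to which the runs at $v$ are adapted.

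From now on, $B=B(1/2,8)$. For these parameters $\alpha=1/4$.

## 4. A Class of Buffered Power-of-Two Policies

### 4.1. Periods and Releases

Give each node a *period* $\tau_v>0$ and each type a *release interval* $\omega_j\ge0$. All positive periods and intervals in this section are power-of-two multiples of one base, with exponents of either sign. For a route $r$, let $\tau_r=\max_{v\in r}\tau_v$. A *$\tau$-period* is an interval $(i\tau,(i+1)\tau]$, and $\lfloor t\rfloor_\tau$ is the largest multiple of $\tau$ not exceeding $t$.

A type-$j$ order is *released* at the first multiple of $\omega_j$ at or after its arrival. If $\omega_j=0$, it is released on arrival. Simultaneous releases are handled in order of arrival, and before any replenishment due at that instant. If $\omega_j\ge\tau$, releases occur only at multiples of $\tau$. If $\omega_j<\tau$, the orders released in a $\tau$-period are exactly those that arrive in it.

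For a vector $z=(z_j)\ge0$, write $\lambda(z)=\sum_j\lambda_jz_j$. Let $V(z,\tau)$ be the sum of $z_j$ over the orders released in a $\tau$-period. Call $z$ *$\tau$-spread* if $z_j=0$ whenever $\omega_j\ge\tau$, and

$$\max_jz_j\le\tau\lambda(z)/2.$$

**Lemma 2.** *Every vector $x\ge0$ has a decomposition $x=y+z$ with $y,z\ge0$, called its $\tau$-split, such that $z$ is $\tau$-spread and the types with $y_j>0$ and $\omega_j<\tau$ have total rate at most $2/\tau$. If $\tau\sum_j\lambda_j\le2$, then $z=0$.*

**Proof.** Set $z_j=0$ if $\omega_j\ge\tau$. Among the other types, take the smallest $s\ge0$ for which those with $x_j>s$ have total rate at most $2/\tau$, and set $z_j=\min\{x_j,s\}$. If $s>0$, those with $x_j\ge s$ have total rate above $2/\tau$. Hence $\lambda(z)\ge2s/\tau$. □

Define $b_k=5+2k$ and $\varepsilon_k=0.01\cdot2000^{-k}$.

**Lemma 3.** *If $z$ is $\tau$-spread and $V=V(z,\tau)$, then $E(V-b_kEV)^+\le\varepsilon_{k+1}EV$ for every integer $k\ge0$.*

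**Proof.** Assume $z\ne0$ and let $s=EV/2\ge\max_jz_j$. Independently replace each contribution $z_j$ by $s$ with probability $z_j/s$, and by 0 otherwise. The new sum is $sY$, where $Y$ is Poisson with mean 2, and its conditional mean is $V$. By Jensen's inequality,

$$E(V-b_kEV)^+\le sE(Y-10-4k)^+.$$

Let $f_i=P(Y=i)$. For $i\ge11$ we have $f_{i+1}\le f_i/6$ and $f_{i+4}\le f_i/2000$. The first inequality gives $E(Y-10)^+\le1.44f_{11}<10^{-5}$. The second supplies the factor $2000^{-k}$. □

A *request* is a quantity that must be taken from a node's stock at once. A *plan* for given streams of requests consists of initial stocks and production rules that meet the requests and keep all stocks nonnegative. Plans can be added together.

### 4.2. Bounded Requests

**Lemma 4.** *Suppose the requests at node $w$ total at most $Q$ in every $\tau_w$-period, and let $R(t)$ be their cumulative amount. There is a plan for them in which each node $v$ runs only at multiples of $\tau_v$, and whose holding cost rate at time $t$ is*

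$$\sum_{r\in\mathcal R(w)}h_r\big[Q\tau_r/\tau_w-R(t)+R(\lfloor t\rfloor_{\tau_r})\big].$$

**Proof.** For $r\in\mathcal R(w)$, put $R_r(t)=R(\lfloor t\rfloor_{\tau_r})$, and let $r'$ be $r$ without its first node. For $r=(w)$, set $\tau_{r'}=0$ and $R_{r'}=R$.

On behalf of $r$, its first node has cumulative production $a_rR_r$ and initial stock $a_rQ(\tau_r-\tau_{r'})/\tau_w$. The corresponding withdrawals are $a_rR_{r'}$. The stock held for $r$ is therefore

$$a_r\big[Q(\tau_r-\tau_{r'})/\tau_w+R_r(t)-R_{r'}(t)\big].$$

This is nonnegative, because $R_{r'}-R_r$ counts requests from at most $(\tau_r-\tau_{r'})/\tau_w$ periods of $w$. Multiply by the holding rate of the first node, expand that rate by (1), and sum over $r$. The brackets telescope over the tails of each route. □

### 4.3. Rare Requests

Let $c\ge0$ be a vector with $c_j=0$ whenever $\omega_j\ge\tau$, and let $k\ge1$. A stream of requests is *$(c,\tau,k)$-rare* if:

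(i) each request accompanies the release of an order, and is at most $c_j$ for an order of type $j$;

(ii) its size is determined by the releases so far in the current $\tau$-period of types with $c_j>0$, by the same rule in every period;

(iii) the expected total per period is at most $\varepsilon_k\tau\lambda(c)$.

Such a stream is also $(c,2\tau,k)$-rare. Nonnegative linear combinations of rare streams with the same $\tau$ and $k$ are rare, with the corresponding combination of the vectors $c$.

Let $\pi_l=256^{-l}/128$, and define

$$\sigma_k=\sum_{l\ge k}\Big(\frac{b_l}{64^l}+\frac{2\varepsilon_l}{\pi_l}\Big),\qquad\rho_k=\sum_{l\ge k}\Big(\frac{3\cdot4^{-l}}{128}+\frac{2^{-l}}8\Big).$$

Since $2\varepsilon_l/\pi_l=2.56(0.128)^l$, both series converge, and $\sigma_k,\rho_k\to0$. Moreover,

$$\sigma_1<0.112+0.376<1/2,\qquad\rho_1=17/128.$$

The next lemma is the step that removes the dependence on the network.

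**Lemma 5.** *Let $U$ be a set of nodes, and suppose inputs from outside $U$ are always available. Suppose each $v\in U$ receives a $(c_v,\tau,k)$-rare stream. There is a plan on $U$, with initial stocks $X_v$, such that:*

(a) *the stock at $v$ never exceeds $X_v$;*

(b) *apart from runs at multiples of $\tau$, each node makes at most $\rho_k$ runs per $\tau$-period in expectation;*

(c) $\sum_{v\in U}H_vX_v\le\sigma_k\tau\sum_{v\in U}H_v\lambda(c_v)$.

**Proof.** All nodes mentioned in this proof lie in $U$. The plan has levels $l=k,k+1,\dots$. The multiples of $\tau/64^l$ are called *$l$-dates*.

*Parameters.* Put $c_v^k=c_v$. At level $l$, work from downstream to upstream. Let $y_v^l+z_v^l$ be the $(\tau/64^l)$-split of

$$x_v^l=c_v^l+\sum_wa_{vw}y_w^l,$$

and put $c_v^{l+1}=z_v^l$. By Lemma 2, all $z_v^l$ vanish for large $l$, so only finitely many levels are used.

At each level, node $v$ keeps a *buffer* of size $b_l\tau\lambda(z_v^l)/64^l$ and a *reserve* of size $S_v^l$, chosen below. These make up $X_v$.

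*Operation.* A level-$l$ request is either *attached* to a released order or *dated*, in which case it occurs at an $l$-date. The given requests are attached requests of level $k$. At node $v$ and level $l$, the rules are as follows.

1. Add up the requests attached to the same order, of type $j$ say. Present up to $z^l_{vj}$ of the total to the buffer, and the remainder to the reserve.
2. The buffer supplies what it can. Its shortfall becomes a level-$(l+1)$ request at $v$, attached to the same order.
3. At each $l$-date, the buffer is refilled by a dated request. All dated requests are presented directly to the reserve.
4. The reserve supplies what it can. Its shortfall is produced at once. The inputs become level-$l$ requests of the same kind at the predecessors of $v$.
5. At each multiple of $\tau$, the reserve is refilled by producing the missing amount together with all the material within $U$ that goes into it. No other stock is drawn upon.

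Nodes are processed from downstream to upstream, and levels in increasing order. At any instant, releases come first, buffer refills next, and rule 5 last.

Every request is met, and (a) holds. By induction, the level-$l$ requests at $v$ attached to a type-$j$ order total at most $x_{vj}^l$. Of this total, at most $y_{vj}^l$ reaches the reserve under rule 1, and at most $z_{vj}^l$ moves to the next level. Each $\tau$-period starts with all stocks full, so the periods are independent and identically distributed.

*The reserves.* Let $Z_v^l$ be the total presented to the reserve in one $\tau$-period. Its distribution involves only the reserve sizes strictly downstream of $v$. We may therefore choose the sizes, from downstream to upstream, so that

$$P(Z_v^l>S_v^l)\le\pi_l,\qquad P(Z_v^l\ge S_v^l)\ge\pi_l/2. \tag{7}$$

A $(1-\pi_l)$-quantile of $Z_v^l$ will do.

*Proof of (b).* Rule 4 causes a run only in periods with $Z_v^l>S_v^l$. It can do so only at one of the $64^l$ $l$-dates, or at the release of an order with $y_{vj}^l>0$ and $\omega_j<\tau/64^l$. By Lemma 2, the number $N$ of such releases is Poisson with mean at most $2\cdot64^l$. By (7) and the Cauchy–Schwarz inequality, the expected number of these runs is at most

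$$(64^l+EN)\pi_l+\sqrt{\pi_l\operatorname{Var}N}\le\frac{3\cdot4^{-l}}{128}+\frac{2^{-l}}8.$$

Summing over $l$ gives (b).

*Proof of (c).* Put $\Gamma=\tau\sum_vH_v\lambda(c_v)$. Lemma 1 with $F=H$ gives $\sum_vH_v\lambda(z_v^l)\le\sum_vH_v\lambda(c_v^l)$. By induction on $l$, both sides are at most $\Gamma/\tau$. The level-$l$ buffers thus contribute at most $b_l64^{-l}\Gamma$ to $\sum_vH_vX_v$.

Let $O_v^l$ be the total that enters level $l$ at $v$ in one period, from the given stream if $l=k$ and from rule 2 otherwise. Then

$$EO_v^l\le\varepsilon_l\tau\lambda(c_v^l).$$

For $l=k$ this is (iii). For $l>k$, the level-$(l-1)$ buffer is full after each of its dates, and the amount presented to it by the next date is at most $V(z_v^{l-1},\tau/64^{l-1})$. Lemma 3 then gives the bound.

Production under rule 4 totals $(Z_v^l-S_v^l)^+$ in a period. A buffer asks its reserve only for what it has supplied. Consequently,

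$$(Z_v^l-S_v^l)^++\min\{Z_v^l,S_v^l\}=Z_v^l\le O_v^l+\sum_wa_{vw}(Z_w^l-S_w^l)^+.$$

Apply Lemma 1, take expectations, and use (7):

$$\frac{\pi_l}2\sum_vH_vS_v^l\le\sum_vH_vE\min\{Z_v^l,S_v^l\}\le\sum_vH_vEO_v^l\le\varepsilon_l\Gamma.$$

The level-$l$ reserves thus contribute at most $2\varepsilon_l\Gamma/\pi_l$. Summing over $l$ gives (c). □

We now let the periods differ between nodes.

**Lemma 6.** *Suppose each node $w$ receives a $(z_w,\tau_w,k)$-rare stream. There is a plan whose holding cost rate never exceeds*

$$2\sigma_k\sum_w\lambda(z_w)\sum_{r\in\mathcal R(w)}h_r\tau_r,$$

*and in which the runs at $v$ away from multiples of $\tau_v$ have long-run rate at most $2\rho_k/\tau_v$.*

**Proof.** Let $R_w$ be the cumulative stream at $w$, and let $w(r)$ be the last node of $r$. Call a route a *record* if its first node has a strictly larger period than each of its other nodes. One-node routes are records. Define

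$$\hat R_v=\sum_ra_rR_{w(r)},\qquad c_v=\sum_ra_rz_{w(r)},$$

where both sums are over the records starting at $v$. Then $\hat R_v$ is $(c_v,\tau_v,k)$-rare.

For each period $\tau$ in use, apply Lemma 5 to $U_\tau=\{v:\tau_v\le\tau\}$. Use the stream $\hat R_v$ at nodes with $\tau_v=\tau$, and no stream elsewhere. Let $P_u^\tau$ be the resulting cumulative production at $u$.

By Lemma 5(a), a node's cumulative production never exceeds its cumulative withdrawals. Induction from downstream gives

$$P_u^\tau\le\sum_{r\text{ from }u:\ \tau_r=\tau}a_rR_{w(r)}. \tag{8}$$

Here we use that each route in (8) splits uniquely, at its last node of period $\tau$, into a route within $U_\tau$ and a record.

The plans with $\tau<\tau_v$ treat $v$ as an outside source. By (8), their cumulative withdrawals from $v$ total at most $\hat R_v-R_v$. The plan with period $\tau_v$ supplies $\hat R_v$, which covers both these withdrawals and $R_v$. Any part not yet needed stays at $v$. The sum of the plans is therefore feasible.

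Let $X_v$ and $P_v$ be its initial stock and cumulative production. Its holding cost rate is

$$\sum_vH_vX_v+\sum_vh_vP_v-\sum_wH_wR_w.$$

By (8) and (1), this is at most $\sum_vH_vX_v$. By Lemma 5(c) and (1),

$$\sum_vH_vX_v\le\sigma_k\sum_v\tau_vH_v\lambda(c_v)=\sigma_k\sum_w\lambda(z_w)\sum_{r\in\mathcal R(w)}h_r\sum_{\text{record tails }r'\text{ of }r}\tau_{r'}.$$

The record tails of $r$ have distinct periods, all at most $\tau_r$, so the last sum is at most $2\tau_r$.

Finally, $v$ takes part only in plans with $\tau\ge\tau_v$. By Lemma 5(b), its additional runs have rate at most $\sum_{\tau\ge\tau_v}\rho_k/\tau\le2\rho_k/\tau_v$. □

### 4.4. The Policies and Their Cost

A *buffered policy* is specified by the periods, the release intervals, a number $b\ge1$, an integer $k\ge1$, and vectors $y_v,z_v\ge0$. We require that $z_{vj}=0$ when $\omega_j\ge\tau_v$, and that

$$y_{vj}+z_{vj}=d_j\mathbf 1\{v=e(j)\}+\sum_wa_{vw}y_{wj}, \tag{9}$$

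$$E\big(V(z_v,\tau_v)-b\tau_v\lambda(z_v)\big)^+\le\varepsilon_k\tau_v\lambda(z_v). \tag{10}$$

When a type-$j$ order is released, each node $v$ produces $y_{vj}$ and requests $z_{vj}$ from its own stock. By (9), this fills the order. In each $\tau_v$-period, the first $b\tau_v\lambda(z_v)$ units requested at $v$ are supplied by the plan of Lemma 4. By (10), the remaining requests are $(z_v,\tau_v,k)$-rare. They are supplied by the plan of Lemma 6.

Note that $y_{vj}=z_{vj}=0$ for $j\notin J_v$, and that production at $v$ depends only on orders of types in $J_v$.

**Theorem 2.** *If all leadtimes are zero, a buffered policy costs at most*

$$\sum_vK_v\Big[\frac{1+2\rho_k}{\tau_v}+\sum_{j:\,y_{vj}>0,\ \omega_j<\tau_v}\lambda_j\Big]+\sum_j\lambda_jd_jp_{e(j)}\frac{\omega_j}2+(b+2\sigma_k)\sum_w\lambda(z_w)\sum_{r\in\mathcal R(w)}h_r\tau_r.$$

*If all $\omega_j=0$, then $b$ may be replaced in this bound by $b-1/2+\varepsilon_k$.*

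**Proof.** The first term counts the multiples of $\tau_v$, the additional runs of Lemma 6, and production to order at other times. The second term reflects the mean wait $\omega_j/2$ until release. Netting waiting orders against stock on hand can only lower the cost. The third term follows from Lemma 4, with $Q=b\tau_w\lambda(z_w)$, and Lemma 6.

If all $\omega_j=0$, the bounded stream $R$ at $w$ satisfies, by (10),

$$E\big[R(t)-R(\lfloor t\rfloor_{\tau_r})\big]\ge\lambda(z_w)\big(t-\lfloor t\rfloor_{\tau_r}-\varepsilon_k\tau_r\big).$$

Insert this in Lemma 4 and average over $t$. □

## 5. A Guarantee for Every Network

Let $(T,W,t)$ attain $B$. Let $\tau_v$ be the power of two in $(T_v/6,T_v/3]$. Let $\omega_j$ be the power of two in $[20W_j,40W_j)$, with $\omega_j=0$ if $W_j=0$. Working from downstream to upstream, let $y_v+z_v$ be the $\tau_v$-split of the right side of (9). Take $b=5$ and $k=1$. Lemma 3 gives (10), so this is a buffered policy.

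**Lemma 7.** *For this policy,*

$$\frac3{10}\sum_w\lambda(z_w)\sum_{r\in\mathcal R(w)}h_r\tau_r\le\sum_j\lambda_jd_j\sum_{r\in\mathcal R(e(j))}h_r\big(\max_{v\in r}t_{vj}-8W_j\big)^+.$$

**Proof.** Put $t_{vj}=0$ for $j\notin J_v$. Fix $w$ and $r\in\mathcal R(w)$, and choose $v\in r$ with $\tau_v=\tau_r$. Then $T_v\ge3\tau_r$ and $J_w\subseteq J_v$. If $z_{wj}>0$, then $\omega_j\le\tau_w/2$, so $8W_j\le\tau_w/5$. By (3) and the fact that $z_w$ is $\tau_w$-spread,

$$\begin{aligned}\sum_j\lambda_jz_{wj}(t_{vj}-8W_j)&\ge\lambda(z_w)\frac{T_v}4-\frac12\max_jz_{wj}-\lambda(z_w)\frac{\tau_w}5\\&\ge\lambda(z_w)\Big(\frac{3\tau_r}4-\frac{\tau_w}4-\frac{\tau_w}5\Big)\ge\frac3{10}\lambda(z_w)\tau_r.\end{aligned}$$

Define

$$F_{wj}=\sum_{r\in\mathcal R(w)}h_r\big(\max_{v\in r}t_{vj}-8W_j\big)^+.$$

The left side of the lemma is then at most $\sum_j\lambda_j\sum_wz_{wj}F_{wj}$. Extending a route cannot reduce the maximum on it, so $F_{wj}\ge\sum_va_{vw}F_{vj}$. Lemma 1 and (9) give $\sum_wz_{wj}F_{wj}\le d_jF_{e(j),j}$. □

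**Theorem 3.** *In every acyclic network with all leadtimes zero, the above policy costs at most $20B\le20C^*$.*

**Proof.** Compare the three terms of Theorem 2 with those of (2). By Lemma 2, the rate of runs at $v$ is at most

$$\frac{3+2\rho_1}{\tau_v}<\frac{6(3+17/64)}{T_v}<\frac{20}{T_v}.$$

Next, $\omega_j/2\le20W_j$. Finally, $b+2\sigma_1<6$, so Lemma 7 bounds the third term by 20 times the holding term of (2). Theorem 1 completes the proof. □

**Remarks.**

(1) Suppose all $a_{vw}$ and $d_j$ are integers. Then all splits are integral. Round up the quotas $5\tau_v\lambda(z_v)$ and the buffer sizes. Each positive one is at least 10, so it grows by at most 10%, and the shortfall bounds remain valid. The quantiles in (7) can then be taken integral. The resulting policy uses whole units and costs at most $22B$.

(2) The objective (2) can be evaluated without listing routes. Its inner sum equals $\int_{AW_j}^\infty(H_{e(j)}-H^s)\,ds$, where $H^s$ is the sum of $h_r$ over the routes to $e(j)$ within $\{v:t_{vj}\le s\}$. Each $H^s$ takes one pass through the network.

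(3) The reserves can be set by simulation. By Chernoff's bound, an empirical $(1-3\pi_l/4)$-quantile from $O(\pi_l^{-1}\log(1/\delta))$ periods satisfies (7) with probability at least $1-\delta$. Let $\Lambda=\sum_j\lambda_j$. On the levels in use, $\pi_l^{-1}=O((1+\Lambda\tau)^{4/3})$. The simulation effort is thus polynomial in the size of the instance and in $\Lambda\max_v\tau_v$.

## 6. Positive Leadtimes

Call the leadtimes *balanced* if there are numbers $\phi_v\ge0$ with $\phi_w=\phi_v+L_v$ on every arc $v\to w$. This holds under (Z), with $\phi=0$. It also holds for arbitrary leadtimes if the underlying undirected graph is a forest. A third example is a network whose arcs join consecutive layers, with a common leadtime within each layer.

Let $M_e$ be the largest value of $\sum_{v\in r}L_v$ over $r\in\mathcal R(e)$. This is the cumulative leadtime of $e$.

**Lemma 8.** *Suppose the leadtimes are balanced. Then:*

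(a) $C^*\ge B$;

(b) *a buffered policy with cost $C^0$ under zero leadtimes yields a policy with cost at most $C^0+\sum_eg_e(M_e)$.*

**Proof.** (a) Under any policy, let $P_v(t)$ be the quantity started at $v$ by time $t$. Put $D_v=0$ if $v$ is not an end item. The net inventory of $v$ at time $t+\phi_v+L_v$ is its initial stock plus

$$P_v(t+\phi_v)-\sum_wa_{vw}P_w(t+\phi_w)-D_v(t+\phi_v+L_v). \tag{11}$$

Hence the processes $P_v(t+\phi_v)$ are feasible in the zero-leadtime network with demands $D_e(t+\phi_e+L_e)$. Their long-run cost is no larger than that of the given policy.

The shifted order processes are independent and Poisson. For $j\in J_v$ we have $\phi_v\le\phi_{e(j)}+L_{e(j)}$, so the shifted runs at $v$ do not anticipate the shifted arrivals of type $j$. Theorem 1 applies, by the remark that follows it.

(b) Let $\psi_e=\phi_e+L_e-M_e$. This is the smallest $\phi_v$ among the nodes with a route to $e$. Feed the buffered policy the demands $D_e(t+\psi_e)-D_e(\psi_e)$. Whatever it produces at $v$ at time $t$, start at time $t+\phi_v$. This is nonanticipating, because production at $v$ depends only on the types in $J_v$, whose end items have $\psi_e\le\phi_v$.

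Cover the initial demands $D_e(\psi_e)$ by one-time additional production. Add to the initial stock of $e$ a minimizer $y_e\ge0$ of $G_e(\cdot,M_e)$.

By (11), the stocks of all other nodes are time shifts of those under the buffered policy. After an initial interval, the net inventory of $e$ at time $t+\phi_e+L_e$ equals its value under the buffered policy at time $t$, plus $y_e$, minus the demand in an interval of length $M_e$. The result follows because the inventory cost function is subadditive. □

**Theorem 4.** *Suppose the leadtimes are balanced and $M_e\le\kappa L_e$ for every end item, where $\kappa$ is a positive integer. Then the policy of §5, adapted as in Lemma 8, costs at most $(20+\kappa)C^*$. In particular, it costs at most $21C^*$ in every acyclic network satisfying* (Z).

**Proof.** By Theorem 3 and Lemma 8(b), the cost is at most $20B+\sum_eg_e(M_e)$. Lemma 8(a) gives $B\le C^*$. By (E2), $\sum_eg_e(M_e)\le\kappa\sum_eg_e(L_e)\le\kappa C^*$. Under (Z), $M_e=L_e$. □

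With integer data, $y_e$ can be taken integral, so the whole-unit version has factor $22+\kappa$.

## 7. 98%-Effective Policies

We now assume (Z) and consider large lots and high backorder costs. The buffers can then start at a high level $k$, where they cost almost nothing. We also need a lower bound that adds the lot-sizing and safety-stock costs. The next lemma provides it.

**Lemma 9.** *For every $A>0$ and $\eta\in(0,1)$ there are constants $q_0$ and $c$, depending only on $A$ and $\eta$, with the following property. If $p_e\ge q_0H_e$, there is a number $y_e^0$ such that, for all $y$,*

$$G_e(y,L_e)\ge(1-\eta)g_e(L_e)-cH_e\bar d_e+H_e(y-y_e^0)^++AH_e(y_e^0-y)^+.$$

**Proof.** Suppress $e$ and scale the costs so that $H=1$. Choose $q_0$ large enough that $\theta=(A+1)/(p+1)<3/4$. If $L=0$, take $y^0=0$.

Otherwise, let $\xi(t)=D(t)-\mu t$ and $\xi=\xi(L)$, and let $\nu^2=\operatorname{Var}\xi$. Measuring $y$ from $\mu L$, we have

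$$G(y)=y+(p+1)E(\xi-y)^+.$$

Choose $y^0$ with $P(\xi>y^0)\le\theta\le P(\xi\ge y^0)$. Then

$$G(y)\ge y+(A+1)(y^0-y)^+=y^0+(y-y^0)^++A(y^0-y)^+.$$

It remains to show that $y^0\ge(1-\eta)g-c\bar d$.

We use a standard first-passage argument. Put $\xi^*=\sup_{t\le L}\xi(t)$ and $y^1=y^0+2\nu$. Chebyshev's inequality shows that $y^1>0$. After first passage above $y^1$, the process ends above $y^0$ with probability at least 3/4. Hence $P(\xi^*>y^1)\le4\theta/3$.

Overshoots are at most $\bar d$. The strong Markov property and Kolmogorov's inequality therefore give

$$P(\xi^*>y+2\nu+\bar d)\le P(\xi^*>y)/4\quad\text{for }y\ge0.$$

Summing these tail bounds gives $E(\xi-y^1)^+\le2\theta(2\nu+\bar d)$. With $c_1=4A+6$, it follows that

$$g\le G(y^1)\le y^0+c_1(\nu+\bar d). \tag{12}$$

Let $m=c_1/\eta$ and $\zeta=(1-\Phi(m+1))/2$, where $\Phi$ is the standard normal distribution function. Enlarge $q_0$ so that $q_0\ge m/\zeta$. The Berry–Esseen inequality, applied to ever finer increments of $\xi(t)$, gives

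$$\sup_x|P(\xi\le x\nu)-\Phi(x)|\le\bar d/\nu.$$

Suppose $\nu\ge\bar d/\zeta$. Then $P(\xi>(m+1)\nu)\ge\zeta$. For $y\le m\nu$ this gives $G(y)\ge p\zeta\nu\ge m\nu$, while for $y>m\nu$ we have $G(y)\ge y>m\nu$. Thus $c_1\nu\le\eta g$.

In the other case, $c_1\nu\le c_1\bar d/\zeta$. In both cases (12) gives the claim with $c=c_1(1+1/\zeta)$. □

**Theorem 5.** *For every $\epsilon>0$ there is a constant $q$, depending only on $\epsilon$, with the following property. Consider any acyclic network that satisfies* (Z) *and in which*

$$\mu_eT_e^*\ge q\bar d_e\quad\text{and}\quad p_e\ge qH_e$$

*for every end item, with $T^*$ as in* (E1)*. Then some buffered policy, adapted as in Lemma 8, costs at most $(\gamma+\epsilon)C^*$. In particular, there is an absolute constant $q$ for which this policy is 98%-effective.*

**Proof.** Fix a small $\eta>0$. Write $g=\sum_eg_e(L_e)$ and $\Delta=\sum_eH_e\bar d_e$.

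*Upper bound.* Choose $k$ with $\sigma_k,\rho_k,\varepsilon_k\le\eta$. Take the periods from (E1), and let $\omega=0$, $y=0$, and $b=1+\eta$. By (9), $z_{vj}=d_j\mathbf 1\{v=e(j)\}$.

For an end item $e$, let $V=V(z_e,\tau_e)$. Then $EV=\mu_e\tau_e\ge q\bar d_e/\sqrt2$ and $\operatorname{Var}V\le\bar d_eEV$. Since $(x-a)^+\le x^2/(4a)$ for $a>0$,

$$E(V-bEV)^+\le\frac{\operatorname{Var}V}{4\eta EV}\le\frac{\bar d_e}{4\eta}.$$

Thus (10) holds once $q\ge1/(\eta\varepsilon_k)$. By the second part of Theorem 2 and Lemma 8(b), the policy costs at most

$$(1+8\eta)C_d(\tau)+g\le(1+8\eta)\gamma(B_d+g). \tag{13}$$

*Lower bound.* Take $\beta=1$ and $A=4/\eta^2$, so that $\alpha=(1-\eta)/2$. Let $q_0$ and $c$ be as in Lemma 9, and assume $q\ge q_0$.

Under (Z), the runs of any policy also define a policy for the zero-leadtime network. In that network, give end item $e$ the net inventory $IP_e-y_e^0$ and the backorder rate $AH_e$. By (E2), Lemma 9, and Theorem 1,

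$$C^*\ge(1-\eta)g-c\Delta+B',$$

where $B'$ is $B(1,A)$ computed with these backorder rates.

With these rates, (1) shows that the bracket in (2) is at least $\sum_rh_r\max_{v\in r}t_{vj}$. For each $r\in\mathcal R(e)$, choose $v\in r$ with the largest $T_v$. Constraint (3) gives

$$\sum_{j:e(j)=e}\lambda_jd_jt_{vj}\ge\alpha\mu_eT_v-\bar d_e.$$

Summing over routes yields $B'\ge(1-\eta)B_d-\Delta$. Also,

$$B_d\ge\frac12\sum_e\mu_eH_eT_e^*\ge q\Delta/2.$$

Therefore

$$C^*\ge\Big(1-\eta-\frac{2(c+1)}q\Big)(B_d+g). \tag{14}$$

None of $k$, $q_0$, and $c$ depends on the network. Compare (13) with (14), choosing first $\eta$ small and then $q$ large. The last assertion follows from $\gamma<1/0.98$. □
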